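# Network Clock Synchronization Under Gaussian Jitter and Wander: A Sharp Resistance Law and the Value of Timing Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely a network can follow a leader's clock when its oscillators wander and its offset measurements are noisy. The model is linear and continuous in time, and messages are not delayed. The noises are independent and Gaussian, from a class that contains white jitter, Gauss–Markov noise, and white, flicker and random-walk frequency noise. Replace each link and each oscillator by a resistor equal to its noise spectrum, and integrate a client's effective resistance to the leader over frequency. We prove that, on every network, the least mean square error of any protocol lies between this integral and four times it. Both constants are sharp. For white jitter and random-walk wander, the upper bound is the exact optimum on every topology. With two-way links, it is approached by a jump-free algorithm whose weights depend only on local noise levels. For identical links and clocks of this last type, the optimal error grows as the square root of the hop count in a tree hierarchy, but stays bounded on two-way binary trees and square grids. Finally, for $n$ clients with identical oscillators and proportional link spectra, timing loops improve on a suitable loop-free hierarchy by at most a factor $n$ at every client, and $n$ is best possible.

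## I. Introduction

A client that wants to know the time has two imperfect sources. Its oscillator is good over short intervals, but its frequency drifts (wander). Measurements against other nodes tie it to the reference, but they are noisy (jitter). NTP [2] and PTP [3] combine these sources along a hierarchy that excludes timing loops.

Mallada, Meng, Hack, Zhang and Tang [1] questioned this design. They gave a *skewless* protocol, which neither steps the clock nor estimates its skew, and which can converge in the presence of loops. Their experiments showed a tradeoff between jitter and wander. They also suggested that loops improve precision and that precision need not degrade with hop count. Their parameters came from a local solution of a nonconvex $\mathcal H_2$ problem. This leaves open what the best protocol can achieve, and how much of it is due to loops.

For constant offsets the optimum is classical: the least error variance is an effective resistance [4]–[6] (see also [7]). With wander, the available results have a different form. Freris, Borkar and Kumar [8] give a centralized optimal filter and a suboptimal distributed one. The coherence bounds of [9], [10] concern static or first-order controllers on lattices.

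The difficulty is causality. An offline estimator can solve a separate static problem at each frequency, but a clock must be corrected in real time. The resulting loss is understood for scalar signals in white noise [11]–[14], for the total error of a vector signal in white noise [15], and for some scalar fractional models [16]. We know of no earlier sharp bound for individual nodes of a network with heterogeneous colored noises.

This paper proves such a bound in the Gaussian, delay-free model of Section II. Suppose the spectra are positive mixtures of a constant and the functions $1/(\lambda+|\omega|^\gamma)$, where $1<\gamma\le4$. Then the optimal mean square error of client $v$ satisfies

$$\frac1{2\pi}\int R_v(\omega)\,d\omega\;\le\;\mathcal E_v\;\le\;\frac{\gamma}{2\pi}\int R_v(\omega)\,d\omega, \tag{1}$$

where $R_v(\omega)$ is an effective resistance. The factor $\gamma$ does not depend on the size, the topology or the noise levels. It is 2 for white frequency noise, 3 for flicker frequency noise and 4 for random-walk frequency noise. The lower bound covers nonlinear protocols that may step their clocks. On two-way networks, the upper bound is approached by a local skewless algorithm.

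We then address the two suggestions of [1]. We give conditions under which the optimal precision is independent of hop count. For identical oscillators and proportional link spectra, we find the exact worst-case gain that loops can bring to a client.

Section II describes the model and Section III the algorithm. Section IV establishes (1), and Section V treats hop count and loops. Section VI concludes. The proofs are in the appendices.

## II. Clocks, Links and Protocols

Let $G(V,E)$ be a connected graph with leader $0$ and clients $1,\dots,n$. At reference time $t$, the clock of node $i$ reads $t+x_i(t)$, where
$$x_i=h_i+u_i .$$
Here $h_i$ is the error of the free-running oscillator, $u_i$ is the correction, and $h_0=u_0=0$. Link $ij$ measures the offset $D_{ij}=x_j-x_i+w_{ij}$, with $D_{ji}=-D_{ij}$. Removing the corrections gives the raw measurement
$$y_{ij}=h_j-h_i+w_{ij}.$$
As in [1], offsets are the only observations, and the small errors $x_i$ do not affect when a node acts. We use continuous time and instantaneous messages. This idealizes polling that is fast compared with the time constants of the protocol.

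### A. Jitter and wander

For $1<\gamma\le4$, let $\mathcal S_\gamma$ be the class of nonzero spectra
$$S(\omega)=c+\int_{[0,\infty)}\frac{dm(\lambda)}{\lambda+|\omega|^\gamma}, \tag{2}$$
where $c\ge0$ and $m$ is a positive measure with $\int dm/(1+\lambda)<\infty$. Spectra are normalized so that the variance is $\frac1{2\pi}\int S$. For every $S\in\mathcal S_\gamma$,
$$S\ \text{is nonincreasing and}\ |\omega|^\gamma S\ \text{is nondecreasing in}\ |\omega|. \tag{3}$$
In particular, $S\le S(1)(1+|\omega|^{-\gamma})$.

The class is closed under sums. It contains $|\omega|^{-\alpha}$ for $0\le\alpha\le\gamma$, because
$$z^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{\mu^{-\beta}}{\mu+z}\,d\mu,\qquad 0<\beta<1. \tag{4}$$
The class $\mathcal S_4$ also contains the Gauss–Markov phase and frequency spectra $1/(b^2+\omega^2)$ and $1/(b^2\omega^2+\omega^4)$. Indeed, their reciprocals are complete Bernstein functions of $\omega^4$ [17, Thm. 7.3].

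**Assumption 1.** The link and oscillator noises are independent, centered and Gaussian, with spectra $S_{ij},S_i\in\mathcal S_\gamma$. Each $w_{ij}$ is stationary (possibly white), so $S_{ij}$ is integrable near $0$. Each $S_i$ is integrable near $\infty$, and
$$h_i(t)=a_i+b_it+\int\Big(e^{\imath\omega t}-(1+\imath\omega t)\mathbf 1_{|\omega|\le1}\Big)d\zeta_i(\omega). \tag{5}$$
Here $\zeta_i$ is a Gaussian spectral measure with $E|d\zeta_i|^2=S_i\,d\omega/2\pi$. The offset $a_i$ and skew $b_i$ are unknown constants.

We call $S_{ij}=\sigma_{ij}^2$, $S_i=q_i\omega^{-4}$ the *standard model*. It is the continuous-time form of the white jitter and random-walk wander of [1].

### B. Protocols and timing loops

A *configuration* specifies, for each link, whether one or both endpoints listen to the other. A listener obtains the link's measurement and any messages. The leader listens to no one. A *timing loop* is a directed cycle of the listening relation, so a two-way link is a loop, as in [1]. The *two-way configuration* makes every link between clients two-way.

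Let $G_v$ be the subgraph induced by $v$ and all nodes that $v$ hears, directly or through others. We require $0\in G_v$ for every $v$.

A *protocol* makes $u_v(t)$ a measurable function of independent randomness and of the raw measurements on $G_v$ during $[0,t]$. This includes every well-posed feedback scheme based on the $D_{ij}$, since the corrections are themselves functions of earlier data. The optimal error is
$$\mathcal E_v=\inf_{\text{protocols}}\ \sup_{a,b}\ \limsup_{t\to\infty}E\,x_v(t)^2 .$$

### C. The resistor network

Fix $\omega\ne0$ and ground the leader. Give link $ij$ the resistance $S_{ij}(\omega)$. Join each client $i$ to ground by an additional *clock branch* of resistance $S_i(\omega)$. Let $L(\omega)$ be the $n\times n$ grounded Laplacian of this network, and set
$$\mathcal R=\frac1{2\pi}\int L(\omega)^{-1}d\omega,\qquad R_v(\omega)=[L(\omega)^{-1}]_{vv}.$$
Thus $R_v(\omega)$ is the effective resistance from $v$ to ground. It is at most $S_v(\omega)$, and at most the resistance of any path of links to the leader. Hence $\mathcal R$ is finite. It is also positive definite.

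## III. Multiband Skewless Synchronization

At a single frequency, the best estimate weights each link and each oscillator by the reciprocal of its spectrum. These weights change with frequency. We therefore keep one virtual clock for each frequency band and blend the virtual clocks with causal filters.

Call $\Lambda(s)$ a *crossover* if it is real, rational, stable and strictly proper, and $1-\Lambda(s)=O(s^2)$ at $s=0$. Choose a crossover, a gain $\kappa>0$, and band edges $\nu_k=\rho^{k-1}\nu_1$ for $1\le k\le K$, where $\nu_1>0$, $\rho>1$ and $K\ge2$. Define
$$B_0=\Lambda(s/\nu_1),\qquad B_k=\Lambda(s/\nu_{k+1})-\Lambda(s/\nu_k),\qquad B_K=1-\Lambda(s/\nu_K),$$
where $1\le k<K$. These filters sum to one. The weights are
$$\alpha^k_{ij}=\frac1{S_{ij}(\nu_k)},\quad \alpha_i^k=\frac1{S_i(\nu_k)}\quad(1\le k<K),\qquad \alpha^0_{ij}=\alpha^1_{ij},\quad\alpha^0_i=0 .$$

**Algorithm 1 (Alg1, two-way configuration).** Client $i$ keeps virtual clocks with corrections $u_i^0,\dots,u_i^{K-1}$. The leader has $u_0^k=0$.

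- For each neighbor $j$, obtain the offsets $D^k_{ij}=y_{ij}+u_j^k-u_i^k$ between corresponding virtual clocks. One measurement serves all $k$.
- Steer each virtual clock by
$$\bar D_i^k=\frac{\sum_j\alpha^k_{ij}D^k_{ij}-\alpha_i^ku_i^k}{\alpha_i^k+\sum_j\alpha_{ij}^k},\qquad \dot u_i^k=2\kappa\bar D_i^k+\vartheta_i^k,\qquad \dot\vartheta_i^k=\kappa^2\bar D_i^k. \tag{6}$$
- Apply the correction $u_i=\sum_{k<K}B_k(s)\,u_i^k$.

The correction $u_i$ is continuously differentiable, so the clock is never stepped. No skew is measured.

*Differences with earlier schemes.* Each loop (6) is a second-order consensus loop in the spirit of [1]. It tracks a weighted least-squares solution of the kind used in [4], [5]. The protocol of [1] has one set of weights for all frequencies. Weights that depend on the time scale were used for clock ensembles by Percival and Senior [18]. What has to be shown here is that the bands can be recombined causally, on any network, with a loss of only $\gamma$.

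*Notation.* We write $z=|\omega|^\gamma$ and $\langle F,F'\rangle_S=\frac1{2\pi}\int\overline F F'S\,d\omega$, with norm $\|\cdot\|_S$. Transfer functions are evaluated at $s=\imath\omega$. We abbreviate $\|\cdot\|_{1+1/z}$ to $\|\cdot\|_*$. The Hardy space of the right half-plane is $\mathcal H^2$, and we use its standard properties [19]. The symbol $\preceq$ is the positive semidefinite order.

## IV. Performance Analysis

The analysis has two stages. We first construct one linear map that turns noncausal filters into causal ones and is bounded for all spectra in $\mathcal S_\gamma$ at once. We then apply it to the current in each branch of the resistor network. Because the map is linear and fixes constants, it preserves Kirchhoff's current law.

### A. From noncausal to causal filters

For a signal with spectrum $\lambda/z$ in unit white noise, the noncausal and causal Wiener filters are
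$$\phi_\lambda(\omega)=\frac{\lambda}{\lambda+z},\qquad T_\lambda(s)=1-e^{-g_\lambda(s)},$$
where
$$g_\lambda(s)=\frac1\pi\int_0^\infty\log(1+\lambda\nu^{-\gamma})\frac{s\,d\nu}{s^2+\nu^2}.$$
For $\gamma=4$, $T_1=(\sqrt2s+1)/(s^2+\sqrt2s+1)$ is the usual second-order phase-locked loop.

The errors of these two filters differ by the factor $\gamma$. This follows from the formula of [11] and an integration by parts:
$$\int\log(1+\lambda/z)\,d\omega=\gamma\int\phi_\lambda\,d\omega. \tag{7}$$
Our first lemma shows that this scalar identity determines all inner products between the filters.

**Lemma 1 (Gram Identities).** For all $\lambda,\mu>0$,
$$\langle T_\lambda,T_\mu\rangle_1=\gamma\langle\phi_\lambda,\phi_\mu\rangle_1,\qquad\langle1-T_\lambda,1-T_\mu\rangle_{1/z}=\gamma\langle1-\phi_\lambda,1-\phi_\mu\rangle_{1/z}.$$

Let $\mathcal A$ be the real span of the linearly independent functions $1$ and $\phi_\lambda$, $\lambda>0$. Define a linear map on $\mathcal A$ by $U1=1$ and $U\phi_\lambda=T_\lambda$. It commutes with dilations of frequency.

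**Lemma 2 (Price of Causality).** For all $F\in\mathcal A$ and $S\in\mathcal S_\gamma$,
$$\|UF\|_S^2\le\gamma\|F\|_S^2 .$$

The passage from the weights $1$ and $1/z$ to all of $\mathcal S_\gamma$ is the elementary direction of Donoghue's interpolation theorem [20]. We include the argument. The next lemma provides realizable filters.

**Lemma 3 (Crossovers).** Let $\chi=\mathbf 1_{|\omega|<1}$. For every $\delta>0$ there are $\tilde\chi\in\mathcal A$ and a crossover $\Lambda$ with $\|\tilde\chi-\chi\|_*<\delta$ and $\|\Lambda-U\tilde\chi\|_*<\delta$.

Appendix A proves the three lemmas.

### B. The resistance law

**Theorem 1 (Resistance Law).** Let Assumption 1 hold, and consider the two-way configuration.

1. For every protocol, all $a,b$, and every $p\in\mathbb R^n$,
$$\liminf_{t\to\infty}E\,(p^Tx(t))^2\ge p^T\mathcal Rp .$$
2. Alg1 is stable for every choice of $\rho,\nu_1,K,\Lambda,\kappa$. The matrix $E\,x(t)x(t)^T$ converges to a limit $P$ that does not depend on $a,b$. For every $\varepsilon>0$, the parameters can be chosen so that
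$$P\preceq(\gamma+\varepsilon)\mathcal R .$$

In particular, (1) holds. It also holds in any other configuration, with $R_v$ computed in $G_v$.

The proof is in Appendix B. Since the bounds are matrix inequalities, one design serves all quadratic criteria at once, including the mean deviation of [1] and the offsets between neighbors. The weights are local. The band range, crossover accuracy and gain needed for a given $\varepsilon$ may depend on the network.

**Theorem 2 (Exact Optimum).** Let $S_{ij}=\sigma_{ij}^2$ and $S_i=q_i|\omega|^{-\gamma}$. Let $Q=\operatorname{diag}(q_i)$, and let $L_w$ be the grounded Laplacian of $G$ with link weights $\sigma_{ij}^{-2}$. Then part 1 of Theorem 1 holds with $\mathcal R$ replaced by
$$\gamma\mathcal R=\frac1{\sin(\pi/\gamma)}\,Q^{1/2}\big(Q^{1/2}L_wQ^{1/2}\big)^{-(1-1/\gamma)}Q^{1/2}. \tag{8}$$
Hence the upper bound in (1) is an equality on every such network, and Alg1 comes arbitrarily close to the optimum over all protocols.

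The proof is in Appendix C.

*Remark 1.* The lower constant in (1) is also sharp. Take one client whose link and clock both have spectrum $1/(1+z)$. Filter the measurement by $\frac12(\Lambda(s/\nu)+\Lambda(\nu s))$ and let $\nu\to\infty$. This filter tends boundedly to $\frac12$ for $\omega\ne0$, so the error tends to $\mathcal R$.

*Remark 2.* The inequality is not special to graphs. Let $\eta$ be a vector of independent stationary Gaussian processes with spectra in $\mathcal S_\gamma$. Suppose $H\eta$ is observed, for a constant real matrix $H$, and $c^T\eta$ has finite variance. Then the causal mean square error in estimating $c^T\eta$ is at most $\gamma$ times the noncausal one. Steps 2 and 3 of Appendix B apply, with the optimal weights at $\nu_k$ in band $k$ and the estimate zero in the two end bands.

## V. Hop Count and Timing Loops

### A. Dependence on hop count

Consider the standard model with identical links and clocks. A single client attached to the leader has optimal error $\mathcal E_\circ=\sqrt2\,\sigma^{3/2}q^{1/4}$. In any configuration, Theorem 2 gives
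$$\mathcal E_v=\mathcal E_\circ\,[\mathcal L^{-3/4}]_{vv}, \tag{9}$$
where $\mathcal L$ is the unweighted grounded Laplacian of $G_v$. For constant offsets the exponent would be $-1$.

**Theorem 3 (Hop Count).** In the standard model with identical links and clocks:

1. If $G_v$ is a path of $d$ links from the leader to $v$, as in a tree hierarchy, then $\sqrt d\le\mathcal E_v/\mathcal E_\circ\le C\sqrt d$ for an absolute constant $C$.
2. Consider the two-way configuration, and put unit resistors on the links. Suppose there are $A$ and $0\le\theta<1/3$ such that, for each $1\le m\le n$, at least $m$ clients lie within effective resistance $Am^\theta$ of $v$. Then $\mathcal E_v\le C(A,\theta)\,\mathcal E_\circ$.

In particular, if the clients form a two-way complete binary tree or square grid, then $\max_v\mathcal E_v/\mathcal E_\circ$ is bounded by an absolute constant. This holds even if only one client is linked to the leader.

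The proof is in Appendix D. On a binary tree, letting parents listen to their children therefore removes the growth with depth, without adding a link. The grid conclusion holds although the static resistance grows like $\log n$.

*Remark 3.* A single consensus loop with uniform weights cannot do this. Let $\dot u_i=\kappa_1\sum_jD_{ij}+\vartheta_i$ and $\dot\vartheta_i=\kappa_2\sum_jD_{ij}$. Put $m_l=\operatorname{tr}(\mathcal L^{-l})/n$. Diagonalizing $\mathcal L$ gives the average error
$$\frac{\sigma^2\kappa_1}2+\frac{\sigma^2\kappa_2m_1}{2\kappa_1}+\frac{q\,m_2}{2\kappa_1\kappa_2}\ \ge\ \mathcal E_\circ(m_1m_2)^{1/4}.$$
If the leader has one link, the least eigenvalue of $\mathcal L$ is at most $1/n$. The average error is then at least $n^{1/4}\mathcal E_\circ$ for all positive gains.

### B. The value of timing loops

A loop-free configuration may give a client many parents and may forward all upstream data. Comparing against this class separates the effect of loops from the effect of redundant links. Write $\mathcal E_v^{\rm tw}$ for the two-way optimum and $\mathcal E_v^{\rm lf}$ for the optimum in a given loop-free configuration.

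**Theorem 4 (Value of Timing Loops).** Let Assumption 1 hold. Suppose all oscillators have the same spectrum, and $S_{ij}=r_{ij}W$ for a common spectrum $W$. Then there is a loop-free configuration, depending only on the graph and the $r_{ij}$, such that
$$\mathcal E_v^{\rm lf}\le n\,\mathcal E_v^{\rm tw}\qquad\text{for every client }v. \tag{10}$$
Moreover, already in the standard model:

1. For every $n$, the factor $n$ in (10) cannot be reduced.
2. There are networks with identical oscillators on which every loop-free configuration has $\sum_v\mathcal E_v^{\rm lf}\ge(2-o(1))\sqrt n\,\sum_v\mathcal E_v^{\rm tw}$.
3. If the oscillators may differ, no finite factor is valid in (10), even for $n=2$.

The proof is in Appendix E. The hierarchy is obtained by replacing the stratum number with a real level that solves a graph eikonal equation [21]. The extremal network in part 1 has the topology of Experiment 2 in [1]: a clique of clients, each with a noisy link to the leader.

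## VI. Conclusion

Under Assumption 1 and without message delays, the best real-time precision of a clock network equals an integrated effective resistance, up to a sharp factor of at most four in variance. In the standard model the optimum is known exactly, and on two-way networks neither clock steps nor skew measurements are needed to approach it. Timing loops can remove the dependence on hop count. With identical oscillators and proportional link spectra, their worst-case gain at a client is exactly $n$.

We have not treated finite polling rates, message delays, measurement bias or unknown spectra, and we have not implemented Alg1. For the network average in the standard model with identical oscillators, Theorem 4 only places the worst-case gain from loops between $(2-o(1))\sqrt n$ and $n$.

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

The function $\log(1+\lambda/z)$ lies in $L^1\cap L^2$. Thus $g_\lambda\in\mathcal H^2$, and $\operatorname{Re}g_\lambda$ is the Poisson integral of $\frac12\log(1+\lambda/z)\ge0$. Since $|e^w-1|\le|w|\max(1,e^{\operatorname{Re}w})$, we have $T_\lambda\in\mathcal H^2$. Also $\operatorname{Re}T_\lambda\ge0$, and on the imaginary axis
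$$|1-T_\lambda|^2=\frac z{z+\lambda}. \tag{11}$$
The function $\operatorname{Re}(g_\lambda-g_\mu)$ is the Poisson integral of a bounded function. The same inequality therefore gives
$$Z:=\frac{1-T_\mu}{1-T_\lambda}-1=e^{g_\lambda-g_\mu}-1\in\mathcal H^2 .$$

By (11), $\frac\lambda z\overline{(1-T_\lambda)}=\overline{T_\lambda}+T_\lambda/(1-T_\lambda)$. Hence
$$\overline{T_\lambda}T_\mu+\frac\lambda z\overline{(1-T_\lambda)}(1-T_\mu)=2\operatorname{Re}T_\lambda+T_\lambda Z .$$
The product of two $\mathcal H^2$ functions has integral zero along the axis.

Put $X=\langle T_\lambda,T_\mu\rangle_1$ and $Y=\langle1-T_\lambda,1-T_\mu\rangle_{1/z}$. Both are finite. By conjugate symmetry, they are real and symmetric in $\lambda,\mu$. The Poisson formula, monotone convergence and (7) give, with $s\to\infty$ along the real axis,
$$X+\lambda Y=\frac1\pi\int\operatorname{Re}T_\lambda\,d\omega=\lim sT_\lambda(s)=\lim s\,g_\lambda(s)=\frac\gamma{2\pi}\int\phi_\lambda\,d\omega .$$

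Let $X^\circ,Y^\circ$ be the corresponding inner products for $\phi_\lambda,\phi_\mu$. Since $\lambda(1-\phi_\lambda)/z=\phi_\lambda$, we have $X^\circ+\lambda Y^\circ=\frac1{2\pi}\int\phi_\lambda$. Therefore
$$(X-\gamma X^\circ)+\lambda(Y-\gamma Y^\circ)=0 .$$
By symmetry, this also holds with the coefficient $\mu$ in place of $\lambda$. If $\lambda\neq\mu$, both differences must vanish. The case $\mu=\lambda$ follows by taking a limit, since changing $\mu$ is a dilation and dilations act continuously in both norms. ∎

### B. Proof of Lemma 2

If $\|F\|_1<\infty$, then $F$ is a combination of the $\phi_\lambda$ alone. If $\|F\|_{1/z}<\infty$, then $F(0)=0$, so $F$ is a combination of the $1-\phi_\lambda$. Lemma 1 thus proves the claim for $S=1$ and $S=1/z$.

Next let $S=1/(\mu+z)$, where $\mu>0$ is not one of the parameters occurring in $F$. Put $F_0=\phi_\mu F$ and $F_1=F-F_0$. Both lie in $\mathcal A$, because $\phi_\lambda\phi_\mu=(\mu\phi_\lambda-\lambda\phi_\mu)/(\mu-\lambda)$. Using $|v+w|^2/(\mu+z)\le|v|^2/\mu+|w|^2/z$,
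$$\|UF\|_S^2\le\frac{\|UF_0\|_1^2}\mu+\|UF_1\|_{1/z}^2\le\gamma\Big(\frac{\|F_0\|_1^2}\mu+\|F_1\|^2_{1/z}\Big)=\gamma\|F\|_S^2 .$$
The finitely many excluded values of $\mu$ follow by monotone convergence. Integrating against the measure in (2) completes the proof. ∎

### C. Proof of Lemma 3

We have $\|\chi-\phi_1\|_*<\infty$ and
$$\phi_\lambda-\phi_1=\frac{(\lambda-1)z}{(\lambda+z)(1+z)}.$$
Suppose a real even $f$ of finite norm is orthogonal to all these differences. Then $\int f/(\lambda+z)\,d\omega=0$ for all positive $\lambda\ne1$, so $f=0$ by uniqueness of the Stieltjes transform. The differences therefore span a dense subspace of the real even functions of finite norm. Hence some finite sum $\tilde\chi=\sum c_l\phi_{\lambda_l}$ with $\sum c_l=1$ is within $\delta$ of $\chi$.

Crossovers are closed under dilations and affine combinations. It remains to approximate $T_1$ by crossovers. For $\gamma=4$, $T_1$ is itself a crossover.

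In general, let $o(s)=s/(s+1)$, a bounded outer function, and put
$$Z=\frac{T_1-(1-o^2)}{o^{\gamma/2}} .$$
The numerator is in $\mathcal H^2$, the denominator is outer, and the quotient is square integrable on the axis by (11). Thus $Z\in\mathcal H^2$.

Multiplication by the bounded outer function $o^{2-\gamma/2}$ has dense range in $\mathcal H^2$. So there are real, stable, strictly proper rational $N$ with $o^{2-\gamma/2}N\to Z$. Each $1-o^2+o^2N$ is a crossover. These converge to $T_1$ in $\|\cdot\|_*$, because $|o|^\gamma(1+1/z)$ is bounded. ∎

## Appendix B: Proof of Theorem 1

### A. Lower bound

Fix $p\ne0$ and $0<\delta<1$. Let $h'(t)=\int_{|\omega|>\delta}e^{\imath\omega t}d\zeta$, which is stationary. Let $y'$ be the measurements on all of $\mathbb R$ with $h'$ in place of $h$.

Let $\xi=(\xi_0,\xi_1)\in\mathbb R^{2n}$ be the value and derivative at $0$ of the part of $h'$ with $\delta<|\omega|\le1$. By (5),
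$$h=h'-\xi_0-t\xi_1+h'',$$
where $h''$ is independent of $(h',w)$. Hence $x(t)-h'(t)$ is a function of $\xi$, $h''$, the protocol's randomness, and $y'$ up to time $t$.

Let $\epsilon_t=p^Th'(t)-E[p^Th'(t)\mid y'(\tau),\tau\le t]$. Its variance $P_\delta$ does not depend on $t$. Gaussian conditioning at each frequency shows that the noncausal residual $h'-E[h'\mid y']$ has spectral density $L(\omega)^{-1}\mathbf 1_{|\omega|>\delta}$. Therefore
$$P_\delta\ge\frac1{2\pi}\int_{|\omega|>\delta}p^TL(\omega)^{-1}p\,d\omega. \tag{12}$$
Since this density is positive definite on $|\omega|>\delta$, the vector $\tilde\xi=\xi-E[\xi\mid y']$ has nonsingular covariance. Define
$$Z_t=\epsilon_t-\operatorname{Cov}(\epsilon_t,\xi)\operatorname{Cov}(\tilde\xi)^{-1}\tilde\xi .$$
This Gaussian variable is uncorrelated with $\xi$ and with $y'$ up to time $t$. It is thus independent of $x(t)-h'(t)$, and the Cauchy–Schwarz inequality gives
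$$E(p^Tx(t))^2\ge\frac{\big(E[Z_t\,p^Th'(t)]\big)^2}{EZ_t^2}.$$
Now $\operatorname{Cov}(\epsilon_t,\xi)$ is the Fourier transform of an integrable function, so it tends to zero. Hence $Z_t-\epsilon_t\to0$ in mean square, and
$$\liminf_{t\to\infty}E(p^Tx(t))^2\ge P_\delta. \tag{13}$$
Combine this with (12) and let $\delta\to0$.

### B. Upper bound

*Step 1: stability and the error formula.* Index the links and clock branches by $e$. Let $\eta_e$ be $w_{ij}$ on a link and $h_i$ on a clock branch. Let $\nabla$ be the incidence matrix, so that $\nabla g$ equals $g_i-g_j$ on link $ij$ and $g_i$ on clock branch $i$, with $g_0=0$. Extending $y$ by zero on the clock branches gives $y=\eta-\nabla h$.

For $k<K$, put
$$A_k=\operatorname{diag}(\alpha_e^k),\quad L_k=\nabla^TA_k\nabla,\quad M_k=\operatorname{diag}(L_k)^{-1}L_k,\quad\bar u^k=L_k^{-1}\nabla^TA_ky .$$
Since $G$ is connected, each $L_k$ is positive definite, so $M_k$ has real positive eigenvalues. In (6) we have $\bar D^k=M_k(\bar u^k-u^k)$. An eigenvalue $\mu$ of $M_k$ contributes the characteristic polynomial $s^2+2\kappa\mu s+\kappa^2\mu$, which is Hurwitz. Moreover,
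$$\bar u^k-u^k=\Gamma_k(s/\kappa)\,\bar u^k,\qquad\Gamma_k(s)=s^2\big(s^2I+(2s+1)M_k\big)^{-1}.$$

Fix a unit vector $p$. For $k<K$, let $f^k=A_k\nabla L_k^{-1}p$ be the electrical current with sources $p$. Then $p^T(h+\bar u^k)=\sum_ef_e^k\eta_e$. Let $f^K$ equal $p$ on the clock branches and zero on the links. Since the $B_k$ sum to one,
$$p^Tx=\sum_eF_e[\Lambda]\,\eta_e-\sum_{k<K}B_k\,p^T\Gamma_k(s/\kappa)\,\bar u^k, \tag{14}$$
where
$$F_e[\Lambda]=\sum_{k=0}^Kf^k_eB_k=f_e^K+\sum_{k=1}^K(f_e^{k-1}-f_e^k)\,\Lambda(\cdot/\nu_k).$$

All transfer functions in (14) are stable and proper. Those from link noises are strictly proper. Those from oscillators have a double zero at $s=0$, because $f^0$ vanishes on the clock branches. Thus the affine terms in (5) are rejected and all transients decay. The limit $p^TPp$ is the sum over $e$ of the squared $S_e$-norms of these transfer functions.

*Step 2: ideal bands.* Replace $\Lambda$ by $\chi$. Then $F_e[\chi]=f_e^k$ for $\nu_k\le|\omega|<\nu_{k+1}$, where $\nu_0=0$ and $\nu_{K+1}=\infty$. On a band with $1\le k<K$, property (3) gives
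$$\sum_eS_e(\omega)(f_e^k)^2\le\sum_eS_e(\nu_k)(f^k_e)^2=p^TL(\nu_k)^{-1}p\le\rho^\gamma p^TL(\omega)^{-1}p .$$

A unit electrical current is at most one on each branch, so $|f^0_e|\le\sqrt n$. The two end bands therefore contribute at most
$$\varepsilon_1=\frac n\pi\sum_{ij\in E}\int_0^{\nu_1}S_{ij}+\frac1\pi\sum_i\int_{\nu_K}^\infty S_i .$$
By Assumption 1, $\varepsilon_1\to0$ as $\nu_1\to0$ and $\nu_K\to\infty$. In total,
$$\sum_e\|F_e[\chi]\|_{S_e}^2\le\rho^\gamma p^T\mathcal Rp+\varepsilon_1 .$$

*Step 3: causal bands.* Fix the bands, and take $\tilde\chi$ and $\Lambda$ from Lemma 3. The map $U$ is linear, fixes constants and commutes with dilations. Hence $F_e[U\tilde\chi]=UF_e[\tilde\chi]$. By Lemma 2 and the bound $S_e\le S_e(1)(1+1/z)$,
$$\|F_e[\Lambda]\|_{S_e}\le\|UF_e[\tilde\chi]\|_{S_e}+O(\delta)\le\sqrt\gamma\,\|F_e[\chi]\|_{S_e}+O(\delta).$$
The implied constants depend only on the network and the bands.

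*Step 4: the gain.* Fix $\Lambda$. In the last sum of (14), the transfer function from each $\eta_e$ is bounded by a constant times
$$\frac{\min(1,\omega^2/\kappa^2)}{1+|\omega|}.$$
Since $\gamma\le4$, its $S_e$-norm tends to zero as $\kappa\to\infty$, by dominated convergence.

All these estimates are uniform over unit vectors $p$, and $\mathcal R$ is positive definite. Choosing $\rho$, then $\nu_1$ and $K$, then $\delta$, and finally $\kappa$ gives $P\preceq(\gamma+\varepsilon)\mathcal R$.

In a general configuration, $v$ has exactly the measurements of $G_v$. The lower bound applies to $G_v$, and $v$ can simulate Alg1 on $G_v$. This gives (1). ∎

## Appendix C: Proof of Theorem 2

We use the Yovits–Jackson formula [11], [12]: a stationary Gaussian signal with integrable spectrum $S$, observed in independent unit white noise, has causal mean square error $\frac1{2\pi}\int\log(1+S)$.

Consider the stationary problem of Appendix B-A. Write $Q^{1/2}L_wQ^{1/2}=O\operatorname{diag}(\lambda_l)O^T$ with $O$ orthogonal. The coordinates of $\theta=O^TQ^{-1/2}h'$ are independent, with spectrum $z^{-1}\mathbf 1_{|\omega|>\delta}$.

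Divide each measurement by $\sigma_{ij}$ and apply a singular value decomposition. The data become $n$ independent channels, the $l$th carrying $\sqrt{\lambda_l}\,\theta_l$ in unit white noise, together with independent pure noise. The causal errors of the $\theta_l$ are therefore independent. As $\delta\to0$, their variances satisfy
$$\frac1{2\pi\lambda_l}\int_{|\omega|>\delta}\log(1+\lambda_l/z)\,d\omega\ \longrightarrow\ \frac\gamma{2\pi}\int\frac{d\omega}{\lambda_l+z}=\frac{\lambda_l^{1/\gamma-1}}{\sin(\pi/\gamma)},$$
by (7). On the other hand,
$$L(\omega)^{-1}=Q^{1/2}O\operatorname{diag}\big((\lambda_l+z)^{-1}\big)O^TQ^{1/2}.$$
This proves (8) and shows that $P_\delta\to\gamma\,p^T\mathcal Rp$. Now apply (13). ∎

## Appendix D: Proof of Theorem 3

Let $r(\mu)=[(\mathcal L+\mu I)^{-1}]_{vv}$. This is the resistance from $v$ to ground when each client has an extra conductance $\mu$ to ground. By (4),
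$$[\mathcal L^{-3/4}]_{vv}=\frac1{\sqrt2\,\pi}\int_0^\infty\mu^{-3/4}r(\mu)\,d\mu. \tag{15}$$

*Lower bound.* If $\psi_v=1$, then $r(\mu)\ge1/(\psi^T\mathcal L\psi+\mu|\psi|^2)$. Hence
$$[\mathcal L^{-3/4}]_{vv}\ge(\psi^T\mathcal L\psi)^{-3/4}\,(|\psi|^2)^{-1/4}. \tag{16}$$
This holds for weighted Laplacians too. On the path, take $\psi_i=i/d$. Then $\psi^T\mathcal L\psi=1/d$ and $|\psi|^2\le d$, which gives $\sqrt d$.

*Upper bounds.* Since $r(\mu)\le1/\mu$, the range $\mu\ge1$ contributes at most an absolute constant to (15).

Suppose $m$ clients lie within resistance $\varrho$ of $v$. Average the unit currents from $v$ to these clients, and drain $1/m$ to ground at each of them. Convexity of the energy and Thomson's principle give
$$r(\mu)\le\varrho+\frac1{m\mu}.$$

For $\mu\le1$, take $m=\lceil\mu^{-1/(1+\theta)}\rceil$. If $m>n$, use instead $r(\mu)\le r(0)\le An^\theta+1$, which holds because some client is linked to the leader. In both cases,
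$$r(\mu)\le(2^\theta A+1)\,\mu^{-\theta/(1+\theta)} .$$
For $\theta<1/3$ we have $\theta/(1+\theta)<1/4$, so (15) is bounded. This proves part 2.

On the path, the same estimate holds with $\theta=A=1$, and $r(0)=d$. Thus $r(\mu)\le\min(d,3\mu^{-1/2})$, and (15) is $O(\sqrt d)$.

Finally, each client of a complete binary tree lies in a subtree with at least $m$ nodes and diameter $O(\log 2m)$. Each client of a square grid lies in a square subgrid of side $\lceil\sqrt m\rceil$, in which all effective resistances are $O(\log 2m)$ [22]. Both families therefore satisfy part 2 with $\theta=1/4$ and an absolute $A$. ∎

## Appendix E: Proof of Theorem 4

Let $S$ be the common oscillator spectrum. Let $J(r,q)$ be the optimal error of a single client with link spectrum $rW$ and oscillator spectrum $qS$. Scaling all signals gives $J(cr,cq)=cJ(r,q)$. Also, $J$ is nondecreasing in both arguments, because a client can simulate additional independent noise.

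Put $c_{ij}=1/r_{ij}$. Let $r_v$ be the effective resistance from $v$ to the leader with these link conductances and no clock branches.

*Step 1: $\mathcal E_v^{\rm tw}\ge J(r_v,1/n)$.* Let $\psi$ be the harmonic potential with $\psi_v=1$ and $\psi_0=0$, and put $g_{ij}=\psi_i-\psi_j$. Then $\sum_ec_eg_e^2=1/r_v$. Since $0\le\psi\le1$, we have $|\psi|^2\le n$.

Consider a single client whose oscillator $\theta$ has spectrum $S/|\psi|^2$. It observes $y=-\theta+w$, where $w$ has spectrum $r_vW$. Let it generate independent Gaussian noises $h^\perp$ and $w^\perp$ with spectral matrices
$$\Big(I-\frac{\psi\psi^T}{|\psi|^2}\Big)S\qquad\text{and}\qquad\big(\operatorname{diag}(r_e)-r_v\,gg^T\big)W .$$
Both are positive semidefinite by the Cauchy–Schwarz inequality.

Then $\psi\theta+h^\perp$ and $gw+w^\perp$ have the law of the network's noises. The corresponding measurements are
$$y_{ij}=g_{ij}\,y+h_j^\perp-h_i^\perp+w_{ij}^\perp ,$$
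which the client can compute. It can therefore run any network protocol and apply the correction $u_v+h_v^\perp$. Its error is exactly $x_v$. Hence
$$\mathcal E_v^{\rm tw}\ge J(r_v,|\psi|^{-2})\ge J(r_v,1/n).$$

*Step 2: the hierarchy.* On a connected graph, the equations
$$\ell_0=0,\qquad\sum_jc_{ij}(\ell_i-\ell_j)_+=1\quad(1\le i\le n) \tag{17}$$
have a unique solution, and it is positive on the clients [21, Thm. 2.12 with $p=1$]. Order the nodes by increasing $\ell$, breaking ties arbitrarily. On each link, let the later node listen to the earlier one. This configuration is loop-free. By (17), every client has a neighbor of lower level, so every client hears the leader.

The numbers $\beta_{ij}=c_{ij}(\ell_i-\ell_j)_+$ sum to one over $j$. Define unit flows to the leader recursively by
$$f^0=0,\qquad f^i=\sum_j\beta_{ij}(\mathbf 1_{ij}+f^j),$$
where $\mathbf 1_{ij}$ is the unit flow along link $ij$. The flow $f^i$ is supported in $G_i$. The flows $f^j$ with $\beta_{ij}>0$ use no link incident to $i$. By convexity and induction,
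$$\sum_er_e(f_e^i)^2\le\sum_jr_{ij}\beta_{ij}^2+\sum_j\beta_{ij}\ell_j=\sum_j\beta_{ij}(\ell_i-\ell_j)+\sum_j\beta_{ij}\ell_j=\ell_i .$$
Client $v$ can form $\sum_ef^v_ey_e=-h_v+\sum_ef_e^vw_e$. This is a single measurement of $h_v$ with noise spectrum at most $\ell_vW$. Therefore $\mathcal E_v^{\rm lf}\le J(\ell_v,1)$.

*Step 3: $\ell_v\le nr_v$.* Put $\ell_i'=\min(\ell_i,\ell_v)$. By (17),
$$\sum_{ij\in E}c_{ij}(\ell'_i-\ell'_j)^2\le\ell_v\sum_{i=1}^n\sum_jc_{ij}(\ell_i-\ell_j)_+=n\ell_v .$$
By the Dirichlet principle, the left side is at least $\ell_v^2/r_v$. Combining the three steps,
$$\mathcal E_v^{\rm lf}\le J(nr_v,1)=nJ(r_v,1/n)\le n\,\mathcal E_v^{\rm tw}.$$

For parts 1 and 2, take $q_i=1$ and unit jitter on the links to the leader. Then (9) holds with $\mathcal E_\circ=\sqrt2$ and with $\mathcal L$ weighted by $\sigma_{ij}^{-2}$.

*Part 1.* Link every client to the leader, and every pair of clients with $\sigma_{ij}^2=\delta$. Then
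$$\frac{\mathcal E_v^{\rm tw}}{\mathcal E_\circ}=\frac1n+\Big(1-\frac1n\Big)\Big(1+\frac n\delta\Big)^{-3/4}\longrightarrow\frac1n\qquad(\delta\to0).$$
In any loop-free configuration, some client listens only to the leader. Its error is $\mathcal E_\circ$.

*Part 2.* Let the clients form a star with $\sigma_{ij}^2=\delta$, and link its $n-1$ leaves to the leader. As $\delta\to0$, one eigenvalue of $\mathcal L$ tends to $(n-1)/n$ and the others diverge. Thus
$$\sum_v\mathcal E_v^{\rm tw}/\mathcal E_\circ\to\big(n/(n-1)\big)^{3/4}.$$

In a loop-free configuration, the center listens to some number $j\ge1$ of leaves. Each of these hears only the leader and has error $\mathcal E_\circ$. For every other client, $G_v$ has at most $j+2$ clients and $j+1$ links to the leader. Applying (16) with $\psi\equiv1$ gives
$$\sum_v\frac{\mathcal E_v^{\rm lf}}{\mathcal E_\circ}\ge j+\frac{n-j}{j+2}\ge2\sqrt{n+2}-3 .$$

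*Part 3.* Take the path $0$–$1$–$2$ with $\sigma_{01}^2=q_1=1$ and $\sigma_{12}^2=q_2=\delta$. In the only loop-free configuration, $\mathcal E_1^{\rm lf}=\sqrt2$. In the two-way configuration,
$$R_1(\omega)\le\min\{1,\ \omega^{-4},\ \delta(1+\omega^{-4})\}.$$
By (1) and dominated convergence, $\mathcal E_1^{\rm tw}\to0$ as $\delta\to0$. ∎
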